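# ON KY FAN'S MINIMAX INEQUALITY UNDER PIECEWISE PSEUDOMONOTONICITY AND COERCIVITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kalmoun's form of Ky Fan's minimax inequality rests on a KKM condition, on transfer lower semicontinuity on polytopes, and on two global assumptions: the Brézis–Nirenberg–Stampacchia limit condition and coercivity. We keep the first two and show that the global ones need only hold near each member of a sequence of closed sets separately, provided that every polygonal path meets one of these sets at arbitrarily large times. This proviso is also necessary for the weak topology of a separable or reflexive Banach space, when the sets are norm closed and their norm interiors cover the domain. The proof uses a KKM lemma which locates finite dimensional solutions on nested connected sets. An application to mixed equilibrium problems is given.

*Key words and phrases:* Ky Fan's minimax inequality, KKM lemma, transfer semicontinuity, fixed point index, T-pseudomonotonicity, mixed equilibrium problems.

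2020 *Mathematics Subject Classification.* 49J35, 47J20, 47H11.

## 1. INTRODUCTION

Let $C$ be a convex set and $\phi$ a real bifunction on $C$. Ky Fan's minimax inequality [8] concerns the problem

$$\text{find } \bar y\in C \text{ such that } \phi(x,\bar y)\le 0 \text{ for all } x\in C. \tag{KF}$$

Up to notation, this is the equilibrium problem of Blum and Oettli [1]. Brézis, Nirenberg and Stampacchia [2] replaced Fan's lower semicontinuity by a finite dimensional one, together with a limit condition modeled on pseudomonotone operators. Their theorem was refined by Chowdhury and Tan [5], and then by Kalmoun [10, Theorem 3.2], who used the transfer semicontinuity of Tian [16]. Later versions allow a weaker coercivity, as in Fakhar and Zafarani [7], or rely on the intersectional closedness of Luc, Sarabi and Soubeyran [13]. In each of these results the closedness assumption is global, and one badly behaved sequence may violate it.

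This paper has two aims. The first is to show that, outside polytopes, the limit condition and the coercivity matter only along certain connected sets (Theorem 3.3). The second is to determine when these two assumptions may be checked piece by piece. For a sequence of closed pieces, it suffices to check them near each piece if every polygonal path keeps returning to one of the pieces (Theorem 3.7). In the Banach space setting of Theorem 3.9, this condition on the pieces is necessary as well. Kalmoun's theorem is the case of a single piece. We do not weaken its KKM and transfer semicontinuity assumptions.

Section 2 fixes the terminology. In Section 3 we prove a reduction formula for an index on polytopes, then a KKM lemma, and then the existence theorems and their converse. Section 4 treats mixed equilibrium problems. It contains an example which our results cover, although the limit condition, transfer lower semicontinuity on $C$ and intersectional closedness all fail.

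## 2. DEFINITIONS AND NOTATIONS

Throughout, $C$ is a nonempty convex subset of a real topological vector space $X$. A set is *relatively compact* if it lies in a compact subset of $C$.

A *polytope* is the convex hull of a nonempty finite subset of $C$; it always carries its Euclidean topology. A subset of $C$ is *finitely open* (*finitely closed*) if its trace on every polytope is open (closed). This defines the *finite topology* of $C$, which is finer than any vector topology. *Finite closures* and *finite components* refer to it.

For $\phi:C\times C\to\mathbb R$ and $Z\subset C$, put

$$F(x)=\{y\in C:\phi(x,y)\le0\},\qquad F_Z=\bigcap_{x\in Z}F(x),$$

and let $G_Z$ be the finite closure of $F_Z$. The solution set of (KF) is $F_C$. The map $F$ is a *KKM map* if $\operatorname{co}A\subset\bigcup_{x\in A}F(x)$ for every finite $A\subset C$. The bifunction $\phi$ is *transfer lower semicontinuous in $y$ on $D$* if, whenever $x,y\in D$ and $\phi(x,y)>0$, there is $x'\in D$ with $\phi(x',\cdot)>0$ on a neighborhood of $y$ in $D$.

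The limit condition of [2] reads as follows, for $x,y\in C$ and a net $(y_\alpha)$ in $C$:

$$y_\alpha\to y,\quad \phi(z,y_\alpha)\le0\ \text{ for all }\alpha\text{ and all } z\in[x,y]\quad\Longrightarrow\quad\phi(x,y)\le0. \tag{BNS}$$

We call $W\subset C$ *regular* if (BNS) holds for all nets in $W$ and all $x,y\in C$, and $W\cap F_Q$ is relatively compact for some polytope $Q$. The two global assumptions of [10, Theorem 3.2] say that $C$ is regular, with $Q$ a single point.

Let $Q_1\subset Q_2\subset\cdots$ be polytopes, not necessarily distinct. A *branch over* $(Q_n)$ is a sequence $\Gamma_1\supset\Gamma_2\supset\cdots$ in which $\Gamma_n$ is a finite component of $G_{Q_n}$ meeting $Q_n$. A net *follows* the branch if it is eventually in each $\Gamma_n$.

A *polygonal path* is a map $\gamma:[0,\infty)\to C$ which is affine, possibly constant, on each $[n,n+1]$. A sequence $(K_k)$ of subsets of $C$ is *trapping* if, for every polygonal path $\gamma$, some $\gamma^{-1}(K_k)$ is unbounded. Constant paths show that such a sequence covers $C$.

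We write $i(g,U)$ for the fixed point index of a continuous self-map $g$ of a polytope $D$ on a relatively open set $U$; see [6, VII.5–6]. It is additive and homotopy invariant, and $i(g,D)=1$. It is also commutative: for continuous $p:D'\to D$ and $q:D\to D'$, one has $i(pq,U)=i(qp,p^{-1}U)$ when $pq$ has no fixed point on $\partial U$.

## 3. KY FAN'S MINIMAX INEQUALITY

### 3.1. An Index on Polytopes

In this subsection $P:C\to2^C$ has convex, possibly empty, values. For every polytope $D$ and every $y\in D$ we assume:

- (P1) $y\notin P(y)$;
- (P2) if $P(y)\cap D\ne\emptyset$, then some point of $D$ belongs to $P(y')$ for all $y'\in D$ near $y$;
- (P3) if $x\in P(y)$, then $P(y')\cap[x,y]\neq\emptyset$ for all $y'\in D$ near $y$.

We say that $P$ *meets $Z$ on $Y$* if $P(y)\cap Z\ne\emptyset$ for all $y\in Y$.

By (P2), the set $S(D)=\{y\in D:P(y)\cap D=\emptyset\}$ is compact. Given a compact $Y\subset D\setminus S(D)$, a partition of unity yields a continuous $g:D\to D$ with $g(y)\in P(y)$ on $Y$. We call $g$ a *selection on $Y$*. It has no fixed point in $Y$.

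If $U$ is open in $D$ and its boundary $\partial U$ in $D$ misses $S(D)$, put

$$\operatorname{ind}(D,U)=i(g,U),$$

where $g$ is a selection on $\partial U$. A linear homotopy shows that the choice of $g$ is irrelevant. If two such sets $U,U'$ have the same trace $A$ on $S(D)$, a selection on $(\overline U\cup\overline{U'})\setminus(U\cap U')$ shows that they have the same index. We denote it by $\mu_D(A)$. Thus $\mu_D$ is an additive function on the clopen subsets of $S(D)$, and $\mu_D(S(D))=1$.

The next lemma is the analogue of the stabilization of Galerkin degrees in [12, 4, 14]. It would follow at once from commutativity if there were a selection with values in $Q$, but (P2) only provides one with values in $D$.

**Lemma 3.1.** *Let $Q\subset D$ be polytopes and let $U$ be open in $D$. If $P$ meets $Q$ on a neighborhood of $\partial U$ in $D$, then*
$$\operatorname{ind}(D,U)=\operatorname{ind}(Q,U\cap Q).$$

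We first need a more flexible way to compute the index. We shall use the usual construction *cell by cell*. Suppose that each cell of a finite polytopal complex is assigned a contractible subset of some space, increasing with the cell. Then maps respecting the assignment extend from any subcomplex, and any two of them are homotopic through such maps. Note also that $B\setminus\{0\}$ is contractible whenever $B$ is a convex cone which is not a linear space. Indeed, it is star-shaped about any $u\in B$ with $-u\notin B$.

Identify the affine hull of $D$ with $\mathbb R^n$, $n\ge1$, and subdivide $D$ into a polytopal complex. Let $V$ be a union of $n$-cells, and suppose that its boundary $M$ in $D$ misses $S(D)$.

For a cell $\sigma$, put $T_\sigma=\mathbb R_+(D-\sigma)$. A continuous vector field $v$ on a subcomplex is *inward* if $v(\sigma)\subset T_\sigma$ for each cell. Given an inward field on $M$ without zeros, extend it to an inward field on $D$, choose $c\in\operatorname{int}D$, and set

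$$v_\eta(y)=v(y)+\eta(c-y),\qquad I(v)=\deg(-v_\eta,\operatorname{int}V,0)$$

for small $\eta>0$. Here interiors are taken in $\mathbb R^n$. The field $v_\eta$ vanishes neither on $M$ nor on any facet of $D$. Hence $I(v)$ is independent of the choices, and is invariant under homotopies through inward fields without zeros on $M$. If the extension has no zero on the boundary of $V$ in $\mathbb R^n$, we may take $\eta=0$. For a map $g:D\to D$ without fixed points on $M$, we have $I(g-\mathrm{id})=i(g,V\setminus M)$.

If $\sigma\subset Z\subset D$ are polytopes and $P$ meets $Z$ on $\sigma$, the space

$$E(\sigma,Z)=\{(y,x):y\in\sigma,\ x\in P(y)\cap Z\}$$

is contractible. Indeed, (P2) applied to $Z$ gives a selection on $\sigma$, and $E(\sigma,Z)$ deforms linearly onto its graph over $\sigma$.

A *lift* is a continuous map $(a,b):M\to D\times D$ sending each cell $\sigma$ into $E(\sigma,D)$. For a lift, $b-a$ is inward and has no zero. Any two lifts are homotopic through lifts, and $(\mathrm{id},g)$ is a lift when $g$ is a selection on $M$. Therefore

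$$I(b-a)=\operatorname{ind}(D,V\setminus M)\quad\text{for every lift }(a,b). \tag{3.1}$$

*Proof of Lemma 3.1.* **Step 1: reduction to a pyramid.** Adding one vertex at a time, we may suppose that $D=\operatorname{co}(Q\cup\{z\})$. Let

$$R=\operatorname{co}\big((Q\times\{0\})\cup\{(z,1)\}\big),$$

and let $p:R\to D$ be the projection. The map $y\mapsto p^{-1}(P(py))$ satisfies (P1)–(P3) on $R$, and it meets the base of $R$ near $\partial(p^{-1}U)$.

Triangulating $D$ and choosing preimages of the vertices gives a continuous right inverse $j$ of $p$. If $g$ is a selection on $\partial U$, then $jgp$ is a selection on $\partial(p^{-1}U)$, and $i(jgp,p^{-1}U)=i(g,U)$ by commutativity. The index on the base is unchanged.

We may thus assume that $D=R$ is an $n$-dimensional pyramid with base $Q$. Let $O$ be an open neighborhood of $\partial U$ on which $P$ meets $Q$. Let $\ell$ be the affine function equal to $0$ on $Q$ and to $1$ at the apex, and put $R_s=\{y\in R:\ell(y)\le s\}$.

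**Step 2: $\operatorname{ind}(R,U)=\operatorname{ind}(R_s,U\cap R_s)$ for $0<s<1$.** Choose $\delta>0$ such that $O$ contains the $\delta$-neighborhood of $\partial U$. Take affine functions $\ell_1,\dots,\ell_n$ with independent linear parts and $|\ell_i-\ell|<s/3$ on $R$. Let $\mathcal H$ consist of $\ell-s$ and of the functions $\ell_i-t$, where $t$ runs over a fine finite grid in $[s/2,2]$. Every $h\in\mathcal H$ is negative on $Q$. If the grid is fine enough, the hyperplanes $\{h=0\}$ cut $R\cap\{\ell\ge s\}$ into closed convex chambers of diameter less than $\delta$.

Subdivide $R$ by these hyperplanes and by further ones, so that all cells have diameter less than $\delta$. Let $V^+$ be the union of the chambers meeting $U$, and let $V^-$ be the union of the $n$-cells of $R_s$ meeting $U$. Put $V=V^+\cup V^-$. Then $U\subset V$, and the boundary $M$ of $V$ in $R$ satisfies $M\subset V\setminus U\subset O$. Moreover, $M$ contains the boundary of $V^-$ in $R_s$.

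Construct, cell by cell, a lift $(a,b)$ on $M$ sending $\sigma$ into $E(\sigma,\operatorname{co}(\sigma\cup Q))$. Extend $v=b-a$ to $R$ so that, for every cell,

$$v(\sigma)\subset\mathbb R_+\big(\operatorname{co}(\sigma\cup Q)-\sigma\big). \tag{3.2}$$

By restriction we obtain a lift and an inward field for $R_s$ and $V^-$. Choose $c\in\operatorname{int}R_s$ so near $Q$ that $h(c)<0$ for all $h\in\mathcal H$. By (3.1), the two indices to be compared are the degrees of $-v_\eta$ on $\operatorname{int}V$ and on $\operatorname{int}V^-$.

A boundary point $y$ of $V^+$ in $\mathbb R^n$ lies in a cell contained in a hyperplane $\{h=0\}$, where either $h\in\mathcal H$ or $h\le0$ is a facet inequality of $R$. In both cases $h\le0$ on $Q$ and $h(c)<0$. By (3.2), the linear part of $h$ is nonpositive at $v(y)$, and it is negative at $c-y$. Hence

$$tv(y)+\eta(c-y)\neq0\quad\text{for all }t\in[0,1].$$

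Since $c\notin V^+$, the degree on $\operatorname{int}V^+$ is zero. Additivity of the degree proves the claim.

**Step 3: $\operatorname{ind}(R_s,U\cap R_s)=\operatorname{ind}(Q,U\cap Q)$ for small $s$.** Let $Y\subset O$ be a compact neighborhood of $Q\cap\partial U$ in $Q$. By (P2), it is covered by finitely many open subsets of $Q$, on each of which the sets $P(y)$ have a common point in $Q$.

Triangulate $Q$, and let $V_0$ be the union of the top dimensional simplices meeting $U$. Let $M_0$ be its boundary in $Q$, and put $U_0=V_0\setminus M_0$. If the mesh is small, then $M_0\subset V_0\setminus U\subset Y$, and the closed star in $M_0$ of each vertex lies in one member of the cover. Send that vertex to the corresponding common point, and send the remaining vertices anywhere in $Q$. Affine extension gives $g:Q\to Q$ with

$$g(\sigma)\subset P(y)\quad\text{whenever }\sigma\text{ is a simplex of }M_0\text{ and }y\in\sigma. \tag{3.3}$$

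In particular, $\operatorname{ind}(Q,U\cap Q)=i(g,U_0)$.

Let $\pi$ be the central projection onto $Q$ from the apex. For small $s$, with $\pi$ restricted to $R_s$, we have:

- (a) $U$ and $\pi^{-1}(U_0)$ have the same trace on $S(R_s)$;
- (b) $P$ meets $\operatorname{co}(\tau\cup g(\rho))$ on $\pi^{-1}(\tau)$ whenever $\tau,\rho$ are faces of one simplex of $M_0$.

To see (a), note that each point of $S(Q)$ lies either in $U\cap U_0$ or outside $\overline U\cup V_0$. So the two sets agree near $S(Q)$. By (P3), every other point of $Q$ has a neighborhood in $R$ on which $P$ meets $Q$. These neighborhoods together cover $R_s$ for small $s$. Statement (b) follows from (3.3), (P3) and the compactness of $\tau$.

Subdivide $R_s$ into the cells $\tau$, $\pi^{-1}(\tau)$ and $\pi^{-1}(\tau)\cap\{\ell=s\}$, where $\tau$ is a simplex of $Q$. Now put $V=\pi^{-1}(V_0)$ and $M=\pi^{-1}(M_0)$. Let $N$ be the complex of all products $e=\kappa\times\rho$, where $\kappa$ is a cell of $M$, and $\pi(\kappa)$ and $\rho$ are faces of one simplex of $M_0$. Set

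$$Z(e)=\operatorname{co}\big(\kappa\cup\pi(\kappa)\cup g(\rho)\big),\qquad B(e)=\mathbb R_+(Z(e)-\kappa).$$

Both sets increase with $e$. By (b), there is a continuous map $(a,b)$ on $N$ sending each $e$ into $E(\kappa,Z(e))$. Consider on $N$ the two maps

$$w(y,z)=g(z)-y,\qquad w'=b-a.$$

Both send $e$ into $B(e)\setminus\{0\}$. For $w$, nonvanishing follows from (3.3) and (P1) if $y\in Q$, and is clear otherwise. We claim that the reduced integral homology satisfies

$$\widetilde H_m(B(e)\setminus\{0\})=0,\qquad m=\dim e. \tag{3.4}$$

Only the case where $B(e)$ is a linear space needs proof. Then $\kappa$ does not lie in $\{\ell=s\}$, since otherwise the linear part of $\ell$ would be nonpositive and not identically zero on $B(e)$. Thus $\pi(\kappa)\subset\kappa$. Modulo the direction space of $\kappa$, the cone $B(e)$ is therefore generated by $\dim\rho+1$ vectors. A linear space generated as a cone by so many vectors has dimension at most $\dim\rho$. Hence $\dim B(e)\le m$, which gives (3.4).

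Regard cells as singular chains by triangulating them. By (3.4), we can construct inductively a chain homotopy $H$ between $w_\#$ and $w'_\#$ with $H(e)$ supported in $B(e)\setminus\{0\}$. Indeed, $w_\#e-w'_\#e-H(\partial e)$ is a reduced $m$-cycle in that set.

The map $d(y)=(y,\pi y)$ sends each cell $\kappa$ of $M$ into the convex cell $\kappa\times\pi(\kappa)$ of $N$. So $d_\#$ is chain homotopic, within these cells, to a chain map into the cellular chains of $N$. It follows that $(wd)_\#$ and $(w'd)_\#$ are joined by a chain homotopy which takes $\kappa$ into

$$B(\kappa\times\pi(\kappa))\setminus\{0\}\subset T_\kappa\setminus\{0\}.$$

For cells lying in a facet of $R_s$, the set $T_\kappa\setminus\{0\}$ is contractible. Both fields and the chain homotopy therefore extend, with values in these sets, over the rest of the boundary of $V$ in $\mathbb R^n$. The extended fields send the boundary cycle of $V$ to homologous cycles of $\mathbb R^n\setminus\{0\}$. Hence $I(wd)=I(w'd)$.

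Finally, $(a,b)\circ d$ is a lift, while $wd=g\pi-\mathrm{id}$. By (a), (3.1) and commutativity,

$$\operatorname{ind}(R_s,U\cap R_s)=I(w'd)=I(wd)=i(g\pi,\pi^{-1}U_0)=i(g,U_0).$$

Together with Step 2, this proves the lemma. □

### 3.2. A KKM Result

The arguments of [2, 5, 10] choose an arbitrary solution of each finite dimensional problem. We show that all these solutions can be chosen on one branch. The use of an index to produce connected sets goes back to Leray and Schauder [12] and Browder [3]. The device of working with an additive function on clopen sets and its support appears in Solan and Solan [15].

**Lemma 3.2.** *Suppose that*

- (i) *$F$ is a KKM map;*
- (ii) *$\phi$ is transfer lower semicontinuous in $y$ on every polytope;*
- (iii) *(BNS) holds whenever the net is a sequence converging to $y$ within a polytope.*

*Then over every increasing sequence $(Q_n)$ of polytopes there is a branch $(\Gamma_n)$ such that*
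$$\Gamma_n\cap D\cap F_D\ne\emptyset\quad\text{for every }n\text{ and every polytope }D\supset Q_n.$$

*Proof.* Put $P(y)=\operatorname{co}\{x\in C:\phi(x,y)>0\}$. Then (i) gives (P1). To check (P2) and (P3), let $y\in D$ and let $x=\sum\lambda_ix_i$ be a convex combination with $\lambda_i>0$ and $\phi(x_i,y)>0$.

Suppose first that $x\in D$. Applying (ii) to $\operatorname{co}(D\cup\{x_i\})$, we find points

$$x_i'=t_ix_i+(1-t_i)d_i,\qquad d_i\in D,\ t_i\in[0,1],$$

which lie in $P(y')$ for all $y'\in D$ near $y$. If some $t_i=0$, then $x_i'\in D$. Otherwise the convex combination of the $x_i'$ with weights proportional to $\lambda_i/t_i$ lies in $D$. This proves (P2).

For arbitrary $x\in P(y)$, (iii) shows that $P(y')$ contains points $y+t_i(x_i-y)$, $t_i\in[0,1]$, whenever $y'\in D$ is near $y$. The same weighting gives a point of $P(y')\cap[x,y]$. This proves (P3). Note also that $S(D)\subset D\cap F_D$.

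Let $\mu$ be an additive integer valued function on the clopen subsets of a compact metric space $Y$, with $\mu(Y)=1$. Call a clopen set *null* if $\mu$ vanishes on all its clopen subsets. The *support* of $\mu$ is the complement of the union of the null sets. It is closed and is a union of components of $Y$. By compactness, a clopen set which misses the support is null; in particular the support is nonempty. We shall use the following fact.

(∗) *If $Y\subset Y'$ are compact metric spaces and $\mu'(A)=\mu(A\cap Y)$, then every component of the support of $\mu'$ meets the support of $\mu$.*

Indeed, a component of $Y'$ which misses the support of $\mu$ has a clopen neighborhood missing it, and that neighborhood is null for $\mu'$.

Now let $Q\subset D$ be polytopes and let $A$ be clopen in the compact set $G_Q\cap D$. Choose $U$ open in $D$ with $U\cap G_Q=A$ and $\partial U\cap G_Q=\emptyset$. Since $P$ meets $Q$ on $D\setminus G_Q$, Lemma 3.1 gives

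$$\mu_D(A\cap S(D))=\mu_Q(A\cap S(Q)).$$

Let $\Sigma(Q,D)\subset G_Q\cap D$ be the support of this function of $A$. Applying (∗) to its two expressions, we obtain:

- (a) if $Q\subset D'\subset D$, every component of $\Sigma(Q,D)$ meets $\Sigma(Q,D')$;
- (b) if $Q\subset Q'\subset D$, every component of $\Sigma(Q,D)$ meets both $\Sigma(Q',D)$ and $S(D)$.

Call a finitely closed set $\Theta\subset G_Q$ *$Q$-full* if, for every polytope $D\supset Q$, the set $\Theta\cap D$ is a union of components of $G_Q\cap D$ and meets $\Sigma(Q,D)$. The set $G_Q$ is $Q$-full. By compactness, so is the intersection of a chain of $Q$-full sets. Hence every $Q$-full set contains a minimal one, say $\Theta$.

This set $\Theta$ is connected in the finite topology. Otherwise it splits into two disjoint nonempty finitely closed sets $\Theta_1,\Theta_2$. The trace of each on any $D\supset Q$ is a union of components of $G_Q\cap D$. By minimality, $\Theta_i$ misses $\Sigma(Q,D_i)$ for some $D_i\supset Q$. Take $D\supset D_1\cup D_2$. Some component of $\Sigma(Q,D)$ lies in $\Theta$, hence in one $\Theta_i$, and this contradicts (a). The finite component of $G_Q$ containing $\Theta$ is again $Q$-full.

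We thus obtain a $Q_1$-full finite component $\Gamma_1$ of $G_{Q_1}$. Suppose that $\Gamma_n$ has been chosen. By (b), the set $\Gamma_n\cap G_{Q_{n+1}}$ is $Q_{n+1}$-full. Let $\Gamma_{n+1}$ be the finite component of $G_{Q_{n+1}}$ containing a minimal $Q_{n+1}$-full subset of it. Then $\Gamma_{n+1}$ is $Q_{n+1}$-full, and $\Gamma_{n+1}\subset\Gamma_n$ by connectedness. By (b) again, $\Gamma_n$ meets $S(D)$ for every $D\supset Q_n$. □

### 3.3. General Existence Results

Assumptions (A1)–(A3) below are those of [10, Theorem 3.2].

**Theorem 3.3.** *Let $\phi,\psi:C\times C\to\mathbb R$ satisfy*

- (A1) *$\psi(x,y)\le0$ implies $\phi(x,y)\le0$;*
- (A2) *$\min_{x\in A}\psi(x,y)\le0$ for every nonempty finite $A\subset C$ and every $y\in\operatorname{co}A$;*
- (A3) *$\phi$ is transfer lower semicontinuous in $y$ on every polytope;*
- (A4) *(BNS) holds whenever the net is a sequence converging to $y$ within a polytope.*

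*Suppose that there is an increasing sequence of polytopes such that, for every branch $(\Gamma_n)$ over it,*

- (A5) *(BNS) holds for the nets which follow the branch;*
- (A6) *$\Gamma_n\cap F_Q$ is relatively compact for some $n$ and some polytope $Q$.*

*Then (KF) has a solution, which lies in $\bigcap_n\operatorname{cl}_C\Gamma_n$ for some branch.*

*Proof.* By (A1) and (A2), $F$ is a KKM map. Take the branch given by Lemma 3.2 and choose $y_{n,D}\in\Gamma_n\cap F_D$ for $D\supset Q_n$. With the product order on the pairs $(n,D)$, this net follows the branch. By (A6), it has a subnet converging to some $\bar y\in\bigcap_n\operatorname{cl}_C\Gamma_n$. For $x\in C$, the subnet is eventually in $F_{[x,\bar y]}$. Applying (A5) to a tail gives $\phi(x,\bar y)\le0$. □

**Remark 3.4.** Theorem 3.2 of [10] assumes (BNS) for all nets in $C$, and compactness of $\operatorname{cl}_CF(x_0)$ for some $x_0$. These imply (A4)–(A6) for any sequence of polytopes. Both (A3) and (A4) hold when each $\phi(x,\cdot)$ is lower semicontinuous on polytopes.

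**Remark 3.5.** The coercivity of Fan [9], used in [7], can be localized too. In place of (A5) and (A6), it suffices that every branch have a member $\Gamma_n$ such that (BNS) holds for nets in $\Gamma_n$, and $F_L\cap\operatorname{cl}_C\Gamma_n$ is relatively compact for some nonempty compact convex $L\subset C$.

To obtain a solution, take the branch of Lemma 3.2 and fix a polytope $B\supset Q_n$. Choose points of $\Gamma_n\cap D\cap F_D$ for $B\subset D\subset\operatorname{co}(L\cup B)$. They have a cluster point $y_B$ in the compact set $\operatorname{co}(L\cup B)$. As above, $y_B\in F_L\cap\operatorname{cl}_C(\Gamma_n\cap F_B)$. A cluster point of $(y_B)$ belongs to $\operatorname{cl}_C(\Gamma_n\cap F_B)$ for every $B$, and so solves (KF) by (BNS).

Over the constant sequence $Q_n=\{x_0\}$ there is only one branch. This gives a first particular case.

**Theorem 3.6.** *Assume (A1)–(A4), and let $x_0\in C$. If the finite component of $G_{\{x_0\}}$ containing $x_0$ is regular, then its closure contains a solution of (KF).*

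The next result requires no knowledge of the branches.

**Theorem 3.7.** *Assume (A1)–(A3). Let $(K_k)_{k\ge1}$ be a trapping sequence of finitely closed sets, and suppose that each $K_k$ lies in a regular finitely open set $W_k$. Then (KF) has a solution.*

*Proof.* The sets $W_k$ cover $C$. A sequence converging within a polytope is therefore eventually in one of them, and (A4) holds.

Suppose that there is no solution. For each $k$ there is a polytope $D$ with $W_k\cap F_D=\emptyset$. Otherwise a net $y_D\in W_k\cap F_D$ would have a cluster point by regularity, and this point would be a solution by (BNS). Hence we can choose increasing polytopes $Q_n$ such that $F_{Q_n}$ misses $W_1\cup\dots\cup W_n$. Its finite closure $G_{Q_n}$ misses this set too.

By Lemma 3.2 there is a branch $(\Gamma_n)$ over $(Q_n)$. Each $\Gamma_n$ lies in the finitely open set

$$O_n=C\setminus(K_1\cup\dots\cup K_n).$$

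Call two points of $O_n$ equivalent if a polygon in $O_n$ joins them. The equivalence classes are finitely open, so $\Gamma_n$ lies in one of them. Choose $y_n\in\Gamma_n$, and join $y_n$ to $y_{n+1}\in\Gamma_n$ by a polygon in $O_n$. The concatenation is a polygonal path which eventually stays outside each $K_k$. This contradicts the trapping property. □

**Remark 3.8.** If $X$ is a Banach space with its weak topology, it suffices in Theorem 3.7 to check (BNS) for sequences in $W_k$. Indeed, every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set, and this applies to $W_k\cap F_D$ for large $D$.

### 3.4. Necessity of the Trapping Condition

We now prove a converse of Theorem 3.7. The counterexample pushes points along a ray, as in Klee's construction of maps without fixed points [11].

**Theorem 3.9.** *Let $X$ be a separable or reflexive Banach space with its weak topology. Let $K_1,K_2,\dots$ be norm closed in $C$, and suppose that their norm interiors relative to $C$ cover $C$. The following are equivalent:*

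- (i) *the sequence $(K_k)$ is trapping;*
- (ii) *(KF) has a solution whenever (A1)–(A3) hold and each $K_k$ has a regular norm open neighborhood in $C$.*

*If (i) fails, then (ii) fails for some $\phi=\psi$ which is norm continuous, concave in $x$ and zero on the diagonal.*

*Proof.* Theorem 3.7 shows that (i) implies (ii). Suppose that a polygonal path $\gamma$ eventually stays outside each $K_k$.

By Troyanski's theorem [17], every weakly compactly generated Banach space, in particular $X$, has an equivalent locally uniformly convex norm. For this norm and every net,

$$u_\alpha\rightharpoonup u,\quad\limsup\|u_\alpha\|\le\|u\|\quad\Longrightarrow\quad\|u_\alpha-u\|\to0. \tag{3.5}$$

Put $L_n=\gamma([n,n+1])$. Choose $r_n>0$ so small that the set

$$B_n=\{y\in C:\operatorname{dist}(y,L_n)\le r_n\}$$

misses every $K_k$, $k\le n$, which $L_n$ misses. Each $K_k$ then meets only finitely many $B_n$, so the family $(B_n)$ is locally finite in norm. Consequently

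$$t(y)=\sum_{n\ge0}(n+2)\max\{0,\,1-\operatorname{dist}(y,L_n)/r_n\}$$

is norm continuous. It is bounded on the norm open neighborhood

$$W_k=C\setminus\bigcup\{B_n:B_n\cap K_k=\emptyset\}$$

of $K_k$. Since $t(\gamma(s))>s$ for all $s$, the map $T=\gamma\circ t$ has no fixed point. Define

$$\phi(x,y)=\psi(x,y)=\|y-Ty\|-\|x-Ty\|.$$

This bifunction has the stated properties, so (A1)–(A3) hold. There is no solution, because $\phi(Ty,y)>0$ for all $y$.

It remains to show that $W_k$ is regular. The set $T(W_k)$ lies in a polytope $Q$, and then $W_k\cap F_Q=\emptyset$. Let $(y_\alpha)$ be a net in $W_k$ satisfying the hypothesis of (BNS). Along a subnet, $Ty_\alpha$ converges in norm to some $z$. From $\phi(y,y_\alpha)\le0$ we get $\limsup\|y_\alpha-z\|\le\|y-z\|$. By (3.5), the subnet converges to $y$ in norm. Hence $\phi(x,y)\le0$ by continuity. □

## 4. MIXED EQUILIBRIUM PROBLEMS

Given $f,g:C\times C\to\mathbb R$, consider the problem

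$$\text{find }\bar x\in C\text{ such that } f(\bar x,y)+g(\bar x,y)\ge0\text{ for all }y\in C. \tag{MEP}$$

We say that $f$ is *T-pseudomonotone along $W$* if, for every net in $W$ converging to a point $x\in C$, the inequality $\liminf f(x_\alpha,x)\ge0$ implies $\limsup f(x_\alpha,y)\le f(x,y)$ for all $y\in C$. The case $K_k=C$ of the following result contains [10, Theorem 4.1].

**Theorem 4.1.** *Let $(K_k)$ be a trapping sequence of finitely closed sets, with finitely open neighborhoods $W_k$. Assume that, for all $x,y\in C$ and all $k$,*

1. *$g(x,y)+g(y,x)\le0$ and $f(x,x)=g(x,x)=0$;*
2. *$g(x,\cdot)$ is convex and lower semicontinuous, and $g(\cdot,y)$ is upper semicontinuous on segments;*
3. *$f(x,\cdot)$ is convex, and $f(\cdot,y)$ is upper semicontinuous on polytopes;*
4. *$f$ is T-pseudomonotone along $W_k$;*
5. *$\{z\in W_k:g(x_k,z)\le f(z,x_k)\}$ is relatively compact for some $x_k\in C$.*

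*Then (MEP) has a solution.*

*Proof.* We use the reduction of [1, 10]. Put

$$\phi(x,y)=g(x,y)-f(y,x),\qquad\psi(x,y)=-g(y,x)-f(y,x).$$

Then $\phi\le\psi$, and $\psi$ is concave in $x$ and zero on the diagonal. Also $\phi(x,\cdot)$ is lower semicontinuous on polytopes. Thus (A1)–(A3) hold.

Let a net in $W_k$ satisfy the hypothesis of (BNS). Taking $z=y$ gives

$$\liminf f(y_\alpha,y)\ge\liminf g(y,y_\alpha)\ge0.$$

Taking $z=x$ and using (4), we obtain

$$g(x,y)\le\liminf g(x,y_\alpha)\le\limsup f(y_\alpha,x)\le f(y,x).$$

With (5), this shows that $W_k$ is regular. Theorem 3.7 yields $\bar x$ such that $g(y,\bar x)\le f(\bar x,y)$ for all $y\in C$. For $y_t=ty+(1-t)\bar x$ and $0<t<1$, convexity gives

$$0\le tg(y_t,y)+(1-t)g(y_t,\bar x)\le tg(y_t,y)+t(1-t)f(\bar x,y).$$

Divide by $t$ and let $t\to0$. □

**Example 4.2.** Let $X=\ell^2$, with its weak topology and orthonormal basis $e_0,e_1,\dots$. Let $L:X\to X$ be norm continuous with relatively norm compact range, and let $b_1,b_2,\dots$ be arbitrary vectors. Put

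$$Ay=y-Ly-\sum_{n\ge1}\max\{0,\,1-4\|y-e_n\|\}\,b_n,\qquad f(y,x)=\langle Ay,x-y\rangle .$$

Then (MEP) is solvable on every nonempty closed convex set $C$, for every $g$ satisfying (1) and (2).

To see this, take the following subsets of $C$, where $n\ge1$:

$$K_n=\{\|y-e_n\|\le\tfrac13\},\qquad K_0=\{\|y-e_m\|\ge\tfrac13\ \text{for all } m\ge1\},$$

$$W_n=\{\|y-e_n\|<\tfrac12\},\qquad W_0=\{\|y-e_m\|>\tfrac14\ \text{for all } m\ge1\}.$$

A path which eventually avoids $K_0$ eventually stays in a single $K_n$, so the sequence is trapping. The operator $A$ is norm continuous, and $\mathrm{id}-A$ has relatively norm compact range on each $W_k$.

Let a net in $W_k$ converge weakly to $y$, with $\limsup\langle Ay_\alpha,y_\alpha-y\rangle\le0$. The identity

$$\langle Ay_\alpha,y_\alpha-y\rangle=\|y_\alpha-y\|^2+\langle y-(\mathrm{id}-A)y_\alpha,\,y_\alpha-y\rangle$$

shows first that the net is eventually bounded, and then that it converges in norm. This gives (4). For fixed $x$, we have $f(z,x)\le-\|z\|^2+O(1+\|z\|)$ on $W_k$, while $g(x,\cdot)$ has a continuous affine minorant. This gives (5).

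The global closedness assumptions discussed in the Introduction can fail in this class. Take $C=X$, $g=0$, $L\equiv e_0$ and $b_n=2e_n-e_{n+1}-e_0$, so that $\phi(x,y)=\langle Ay,y-x\rangle$. A zero of $A$ with $\|y-e_n\|\le\frac14$, $n\ge1$, would have the form $(1-\beta)e_0+\beta(2e_n-e_{n+1})$. Such a point has squared distance at least $\frac12$ from $e_n$. Hence $F_C=\{e_0\}$. On the other hand,

$$\phi(x,e_n)=-1+\langle x,e_n-e_{n+1}\rangle\longrightarrow-1$$

uniformly for $x$ in any polytope, and $e_n\rightharpoonup0$. Thus (BNS) fails on $C$, and

$$0\in\bigcap_{x\in C}\operatorname{cl}F(x),\qquad 0\notin\operatorname{cl}\bigcap_{x\in C}F(x).$$

Therefore $\phi$ is not transfer lower semicontinuous in $y$ on $C$. Nor is $F$ intersectionally closed, since that property means the equality of these two sets [13].

## REFERENCES

[1] E. BLUM AND W. OETTLI, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

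[2] H. BRÉZIS, L. NIRENBERG AND G. STAMPACCHIA, A remark on Ky Fan's minimax principle, *Boll. Unione Mat. Ital.* (4), **6** (1972), 293–300.

[3] F.E. BROWDER, On continuity of fixed points under deformations of continuous mappings, *Summa Brasil. Math.*, **4** (1960), 183–191.

[4] F.E. BROWDER, Fixed point theory and nonlinear problems, *Bull. Amer. Math. Soc. (N.S.)*, **9** (1983), 1–39.

[5] M.S.R. CHOWDHURY AND K.-K. TAN, Generalization of Ky Fan's minimax inequality with applications to generalized variational inequalities for pseudo-monotone operators and fixed point theorems, *J. Math. Anal. Appl.*, **204** (1996), 910–929.

[6] A. DOLD, *Lectures on Algebraic Topology*, Springer-Verlag, Berlin, 1972.

[7] M. FAKHAR AND J. ZAFARANI, Generalized vector equilibrium problems for pseudomonotone multivalued bifunctions, *J. Optim. Theory Appl.*, **126** (2005), 109–124.

[8] KY FAN, A minimax inequality and applications, in *Inequalities III* (O. Shisha, Ed.), Academic Press, New York, 1972, 103–113.

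[9] KY FAN, Some properties of convex sets related to fixed point theorems, *Math. Ann.*, **266** (1984), 519–537.

[10] E.M. KALMOUN, On Ky Fan's minimax inequalities, mixed equilibrium problems and hemivariational inequalities, *J. Inequal. Pure Appl. Math.*, **2**(1) (2001), Article 12.

[11] V.L. KLEE, Some topological properties of convex sets, *Trans. Amer. Math. Soc.*, **78** (1955), 30–45.

[12] J. LERAY AND J. SCHAUDER, Topologie et équations fonctionnelles, *Ann. Sci. École Norm. Sup.*, **51** (1934), 45–78.

[13] D.T. LUC, E. SARABI AND A. SOUBEYRAN, Existence of solutions in variational relation problems without convexity, *J. Math. Anal. Appl.*, **364** (2010), 544–555.

[14] I.V. SKRYPNIK, *Methods for Analysis of Nonlinear Elliptic Boundary Value Problems*, Amer. Math. Soc., Providence, 1994.

[15] E. SOLAN AND O.N. SOLAN, Browder's theorem with general parameter space, arXiv:2104.14612 (2021).

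[16] G. TIAN, Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity, *J. Math. Anal. Appl.*, **170** (1992), 457–471.

[17] S.L. TROYANSKI, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37** (1971), 173–180.
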